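# ON THE LARGEST DISTANCE IN THE DUALITY GAP BOUND FOR BINARY QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Liu, Li and Gao improved the semidefinite bound for binary quadratic programming by a multiple of $\delta^2$, where $\delta$ is the distance from $\{-1,1\}^n$ to the affine set of minimizers of the optimal Lagrangian. We ask how large $\delta$ can be when this set has codimension $k$. For all $1\le k<n$, the supremum of $\delta^2$ falls short of $k$ by an amount of order $1+k^{4/3}n^{-1/3}$, and we find the sharp constant when $n^{1/4}\ll k\ll n$. For problems without a linear term, the shortfall is $(2+o(1))k/\sqrt{\pi\ln m}$ as $m=\min\{k,n/k\}\to\infty$. For these problems we also find the exact limit of the supremum of $\delta^2/n$ when $k/n$ tends to a sufficiently small positive constant. Finally, for the distance to an arbitrary linear subspace, we show that the worst-case ratio of the semidefinite relaxation, measured from the mean objective value, has order $\sqrt{\ln n}$, against $\ln n$ for general quadratic forms.

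**Key words.** Binary quadratic programming; duality gap; semidefinite programming relaxation; randomized rounding; Grothendieck-type inequality.

**AMS subject classifications.** 90C10, 90C22, 90C46

## 1. Introduction

Let $Q\in\mathbb R^{n\times n}$ be symmetric and let $c\in\mathbb R^n$. We study the problem

$$(P)\qquad \min_{x\in\{-1,1\}^n} f(x)=x^TQx+2c^Tx$$

and its Lagrangian dual

$$(D)\qquad \max_{\lambda\in\mathbb R^n}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{i=1}^n\lambda_i(x_i^2-1)\Big\},$$

which is equivalent to the semidefinite programming (SDP) relaxation of $(P)$. Write $v(\cdot)$ for optimal values. Problem $(D)$ has a unique solution $\lambda^*$ (see [10, 15]). Put

$$Q^*=Q+\mathrm{diag}(\lambda^*),\qquad C=\{x\mid Q^*x=-c\},\qquad \delta=\mathrm{dist}(\{-1,1\}^n,C).$$

Let $r=\dim C$ and $k=n-r=\mathrm{rank}(Q^*)$, and let $\xi_{r+1}\le\dots\le\xi_n$ be the positive eigenvalues of $Q^*$. Sun, Liu, Li and Gao [15] proved the first inequality in

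$$\xi_{r+1}\delta^2\le v(P)-v(D)\le\xi_n\delta^2. \tag{1.1}$$

The second follows from their Lemma 4 in the same way. For $c=0$, their bound coincides with that of Malik et al. [10], and Ben-Ameur and Neto [4] obtained stronger bounds from the distances to several eigenspaces. Extensions appear in [16, 17].

We ask how large the correction $\delta^2$ can be. For $1\le k<n$, define

$$\Delta(n,k)=\sup\{\delta^2\mid \mathrm{rank}(Q^*)=k\},$$

and define $\Delta_0(n,k)$ in the same way over instances with $c=0$. By (1.1) and Lemma 1 below, these are also the suprema of the normalized duality gap $(v(P)-v(D))/\xi_n$.

We know of two earlier estimates, both obtained by applying general SDP guarantees to the objective $\mathrm{dist}(x,C)^2$. Nesterov's theorem [13] gives $\Delta_0\le(1-2/\pi)n$; see [2] for the sharpness of this constant and [5] for a refinement in fixed dimension. The other estimate concerns the ratio

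$$\frac{\mathrm{tr}\,Q-v(D)}{\mathrm{tr}\,Q-v(P)}\qquad(c=0), \tag{1.2}$$

in which $\mathrm{tr}\,Q$ is the mean of $f$ over $\{-1,1\}^n$. This ratio is $O(\ln n)$ [6, 11, 12], and that order is attained [1, 8]. It follows that $k-\Delta_0$ is at least of order $k/\ln n$.

Our results are as follows. First, Theorem 1 shows that

$$k-\Delta_0(n,k)=(2+o(1))\frac{k}{\sqrt{\pi\ln m}}\qquad\text{as } m=\min\{k,n/k\}\to\infty .$$

It also gives the exact limit of $\Delta_0/n$ when $k/n$ tends to a sufficiently small positive constant. Second, a linear term replaces the logarithm by a power. Theorem 2 shows that $k-\Delta(n,k)$ always has order $1+k^{4/3}n^{-1/3}$, and identifies the sharp constant, about $1.31$, when $n^{1/4}\ll k\ll n$. Third, Theorem 3 shows that the largest value of (1.2) over orthogonal projections $Q$ has order $\sqrt{\ln n}$.

Our upper bounds start from the truncated Gaussian rounding of [6, 12]. The additional ingredient is a random step inside $C$, after which each coordinate is rounded by one of two rules, depending on how freely it can move in $C$. Our examples use points on a sphere and blocks of variables, as do those in [1, 2, 8].

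Section 2 characterizes the possible sets $C$ and gives two basic bounds. Section 3 proves the main upper bounds, and Section 4 constructs matching instances. Section 5 treats arbitrary subspaces. Section 6 lists what remains open.

## 2. Admissible subspaces and basic bounds

In this section, we restate the question geometrically and introduce the rounding used later.

Throughout, $g$ is a standard normal variable and $\gamma=\mathbb E|g|=\sqrt{2/\pi}$. We write $t_+=\max\{t,0\}$, and $[t]$ is the point of $[-1,1]$ nearest to $t$. We set $\mathrm{sign}(0)=1$. The symbol $\asymp$ denotes equality up to positive absolute constant factors.

Let $C$ be an affine subspace of codimension $k$ with direction space $V$. Let $\Pi$ be the orthogonal projection onto $V$, and put $A=I-\Pi$, $p_i=\Pi_{ii}$ and $a_i=1-p_i$. Then

$$\sum_i a_i=k,\qquad \sum_j\Pi_{ij}^2=p_i,\qquad \sum_{j\ne i}\Pi_{ij}^2=a_ip_i. \tag{2.1}$$

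We call $C$ *admissible* if there is a Gaussian vector $u$, possibly degenerate, with values in $C$ and with $\mathbb Eu_i^2=1$ for all $i$. If $C$ is linear, $u$ may be replaced by the centered Gaussian vector with the same second moments. In the linear case, this notion is studied in [14] in terms of the orthogonal complement.

**Lemma 1.** *An affine subspace is the set $C$ of some instance of $(P)$ if and only if it is admissible. The instance can be chosen with $Q^*=A$, and with $c=0$ if the subspace is linear.*

*Proof.* By the SDP optimality conditions [15, Section 2], there is a pair $(Y,\mu)$ with

$$Y\succeq\mu\mu^T,\qquad Y_{ii}=1,\qquad Q^*\mu=-c,\qquad Q^*Y=-c\mu^T.$$

Thus $Q^*(Y-\mu\mu^T)=0$. The Gaussian vector with mean $\mu$ and covariance $Y-\mu\mu^T$ shows that $C$ is admissible.

Conversely, let $C$ be admissible and take $f(x)=\mathrm{dist}(x,C)^2-\mathrm{dist}(0,C)^2$. For every $\lambda$, the expected value of the Lagrangian at $u$ is $-\mathrm{dist}(0,C)^2$. This is the dual value at $\lambda=0$. Hence $\lambda^*=0$, $Q^*=A$, and the set of minimizers of the Lagrangian is $C$. □

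Adding a free coordinate raises the dimension by one, and repeating a coordinate raises the codimension by one. Both operations preserve admissibility and linearity, and neither decreases $\delta$. For lower bounds it therefore suffices to construct subspaces of dimension at most $r$ and codimension at most $k$.

**Lemma 2.** *Let $C$ be any affine subspace, $y\in C$, $w\in V$ and $\phi\in[-1,1]^n$. Then*

$$\delta^2\le\|A(\phi-y)\|^2+\sum_ia_i(1-\phi_i^2)\le\|\phi-y-w\|^2+\sum_ia_i(1-\phi_i^2).$$

*Proof.* Let $x$ have independent $\pm1$ coordinates with mean $\phi$. The middle expression equals $\mathbb E\|A(x-y)\|^2=\mathbb E\,\mathrm{dist}(x,C)^2$. The last inequality holds because $Aw=0$ and $\|A\|\le1$. □

**Proposition 1.** *If $C$ is admissible and $1\le k<n$, then $\delta^2\le k-\frac12$.*

*Proof.* The polytope $F=C\cap[-1,1]^n$ contains $\mathbb Eu$. As in the argument of Beck and Fiala [3], take a vertex $z$ of $F$ and let $B=\{i\mid |z_i|<1\}$. The columns of $A$ indexed by $B$ are independent, so $|B|\le k$. Lemma 2 gives $\delta^2\le\sum_{i\in B}a_i$.

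Suppose that $\delta^2>k-\frac12$. Then $|B|=k$, and (2.1) gives $B=\{i\mid a_i>\frac12\}$. Thus $B$ is the same for every vertex, and $|z_i|<1$ for all $z\in F$ and $i\in B$. Moreover, $C$ is the graph of an affine map

$$y_i=b_i+\sum_{j\notin B}G_{ij}y_j,\qquad i\in B.$$

The points of $[-1,1]^{n-k}$ whose lifts lie in $F$ form a nonempty, closed and relatively open set. They therefore fill the cube, and $|b_i|+\sum_j|G_{ij}|<1$ for $i\in B$. But the triangle inequality in $L^2$, applied to $u_i$, gives $1\le|b_i|+\sum_j|G_{ij}|$. □

**Example 1.** The line $x_1+x_2=1$ is admissible, with $u=\frac12(1+\sqrt3g,\,1-\sqrt3g)$, and it has $\delta^2=\frac12$. Hence $\Delta(n,1)=\frac12$ for all $n\ge2$.

The next result extends the bound from Nesterov's theorem to affine subspaces.

**Proposition 2.** *If $C$ is admissible, then $\delta^2\le(1-2/\pi)n$.*

*Proof.* Let $\mu=\mathbb Eu$ and $y=\mu+\gamma(u-\mu)\in C$. It suffices to prove $\mathbb E(1-|y_i|)^2\le1-\gamma^2$. Writing $|\mu_i|=\sin t$ with $t\in[0,\pi/2]$, this becomes

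$$h(t):=\mathbb E|\sin t+\gamma g\cos t|\ \ge\ h_0(t):=\gamma^2+\tfrac12(1-\gamma^2)\sin^2t .$$

The two functions have the same value and derivative at $0$. Differentiation gives

$$h''+h=(1+\tan^2t)^{3/2}e^{-\pi\tan^2t/4},\qquad h_0''+h_0=1-\tfrac32(1-\gamma^2)\sin^2t\le1.$$

The function $\frac32\ln(1+x)-\pi x/4$ is concave and is nonnegative at $x=0$ and $x=2$. Hence $h''+h\ge1$ when $\tan^2t\le2$. Integrating against the nonnegative kernel $\sin(t-t')$ gives $h\ge h_0$ in this range.

For $\sin^2t\ge\frac23$, use $h(t)\ge\sin t$. The function $\sin t-h_0(t)$ is increasing and is positive at $\sin^2t=\frac23$. □

## 3. Upper bounds on δ

In this section, we prove the estimates that will turn out to be sharp when $k$ is small relative to $n$.

### 3.1. The case $c=0$

Define

$$\theta(s)=\mathbb E(1-s|g|)^2=1-2\gamma s+s^2,\qquad \alpha(s)=\mathbb E(s|g|-1)_+^2,$$

and $\beta(s)=\theta(s)-\alpha(s)=\mathbb E(1-s|g|)_+^2$. Then $1-2s\le\beta(s)\le1$. The inequality $e^{-(h+t)^2/2}\le e^{-h^2/2-ht}$ gives

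$$\max\{\alpha(s),\ \mathbb E(s|g|-1)_+\}\le s^3e^{-1/(2s^2)},\qquad 0<s\le\tfrac12. \tag{3.1}$$

Let $0\le s\le s_0:=10^{-6}$. Let $y$ be a centered Gaussian vector with $\mathbb Ey_i^2=s^2$ for all $i$, and put $z_i=[y_i]$. Given $y$, choose the $\zeta_j$ independently: $\zeta_j=\pm\frac14$ with equal probabilities if $|y_j|\le\frac14$, and $\zeta_j=0$ otherwise. The random step is $w=\Pi\zeta\in V$.

If $|y_i|>1$, set $\phi_i=z_i$. If $|y_i|\le1$, use one of the rules

$$\text{(a)}\quad\phi_i=[y_i+w_i],\qquad\qquad\text{(b)}\quad\phi_i=\mathrm{sign}(y_i+w_i).$$

The cost of coordinate $i$ is $e_i=(\phi_i-z_i-w_i)^2+a_i(1-\phi_i^2)$.

**Lemma 3.** (i) *Under rule* (a), $\mathbb Ee_i\le a_i(1-p_i/50)$.

(ii) *If $s>0$ and $p_i\le100s$, then under rule* (b), $\mathbb Ee_i\le\beta(s)-p_i$.

*Proof.* Given $y$, the variable $w_i$ is a weighted sum of independent signs. Its conditional variance is

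$$\sigma_i^2=\tfrac1{16}\sum_{j:\,|y_j|\le1/4}\Pi_{ij}^2\le p_i/16,$$

and its conditional fourth moment is at most $3\sigma_i^4$. Also, $\Pr(|y_j|>\frac14)\le16s^2$.

(i) Write $w_i=p_i\zeta_i+w_i'$. By (2.1), $w_i'$ has conditional variance at most $a_ip_i/16$. If $|y_i|>\frac14$, then $\zeta_i=0$ and $|\phi_i-z_i-w_i|\le|w_i'|$. Otherwise,

$$|\phi_i-z_i-w_i|\le(|w_i'|-\tfrac12)_+\le\tfrac12(w_i')^2.$$

Since $a_ip_i\le\frac14$, we obtain

$$\mathbb E(\phi_i-z_i-w_i)^2\le\big(s^2+\tfrac3{4096}\big)a_ip_i .$$

By the symmetry of $w_i$ and the inequality $\min\{t,1\}\ge t-t^2/4$,

$$\mathbb E\phi_i^2\ge\tfrac12\mathbb E\min\{w_i^2,1\}\ge\tfrac{61}{128}\mathbb E\sigma_i^2\ge\tfrac{61}{2048}(1-16s^2)p_i .$$

These two estimates prove (i).

(ii) The case $p_i=0$ is immediate, so assume $p_i>0$. By symmetry, $|y_i+w_i|$ and $\max\{|y_i|,|w_i|\}$ have the same conditional mean. Therefore

$$\mathbb Ee_i=\beta(s)+\mathbb E\sigma_i^2-2\,\mathbb E\big[(|w_i|-|y_i|)_+\mathbf 1_{|y_i|\le1}\big]. \tag{3.2}$$

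Let $t=\min\{s,\sqrt{p_i}/20\}$. The event $|y_i|\le t$ has probability at least $2t/(3s)$. Given any such value of $y_i$, joint normality gives $\mathbb E[y_j^2\mid y_i]\le2s^2$ for every $j$. Hence $\mathbb E[p_i/16-\sigma_i^2\mid y_i]\le2s^2p_i$, and $\sigma_i^2\ge p_i/32$ with conditional probability at least $\frac12$.

When $\sigma_i^2\ge p_i/32$, the fourth moment bound and Hölder's inequality give

$$\mathbb E[\,|w_i|\mid y]\ge\sigma_i/\sqrt3\ge\sqrt{p_i}/10.$$

So the quantity subtracted in (3.2) is at least

$$2\cdot\frac{2t}{3s}\cdot\frac12\cdot\frac{\sqrt{p_i}}{20}=\min\Big\{\frac{\sqrt{p_i}}{30},\frac{p_i}{600s}\Big\}\ge2p_i ,$$

where we used $p_i\le10^{-4}$. This proves (ii). □

**Proposition 3.** *Let $C$ be an admissible linear subspace and let $0<s\le s_0$. Then*

$$\delta^2\le k\,\theta(s)+r\,\alpha(s) \tag{3.3}$$

*and*

$$\delta^2\le k\,\theta(s)+4k^2\,\mathbb E(s|g|-1)_+ . \tag{3.4}$$

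*Proof.* Take $y=su\in C$ with $u$ centered. Use rule (a) when $p_i>100s$ and rule (b) otherwise. In both cases Lemma 3 gives $\mathbb Ee_i\le a_i\beta(s)$, so

$$\sum_i\mathbb Ee_i\le k\beta(s). \tag{3.5}$$

The vectors $\phi-z$ and $y-z$ have disjoint supports, and $\mathbb E[w\mid y]=0$. Hence

$$\mathbb E\|\phi-y-w\|^2=\mathbb E\|\phi-z-w\|^2+n\alpha(s).$$

Lemma 2 now gives $\delta^2\le k\beta(s)+n\alpha(s)$, which is (3.3).

For (3.4), we correct the truncation error by a small change in all coordinates. Let $b$ minimize $\|b\|_\infty$ subject to $Ab=A(y-z)$. By linear programming duality,

$$R:=\|b\|_\infty=\max\{h^T(y-z)\mid h\in V^\perp,\ \|h\|_1\le1\}.$$

We bound $R$ using an Auerbach basis, as is done for $\ell_1$ sampling in [7]. This is a basis $h^1,\dots,h^k$ of $V^\perp$ with $\|h^l\|_1=1$, in which every $h\in V^\perp$ with $\|h\|_1\le1$ has coefficients in $[-1,1]$. Thus $R\le\sum_{l,i}|h^l_i|\,|y_i-z_i|$, and

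$$\mathbb ER\le k\,\mathbb E(s|g|-1)_+ .$$

Put $\phi'=(\phi+b)/(1+R)\in[-1,1]^n$. Since $Ay=Aw=0$, we have $\|A\phi'\|\le\|\phi-z-w\|$. Also, $|\phi_i'-\phi_i|\le2R$. Lemma 2, applied to $\phi'$ and the point $0\in C$, gives

$$\delta^2\le\sum_ie_i+4kR.$$

Taking expectations and using (3.5) proves (3.4). □

### 3.2. The general case

When $\mathbb Eu\ne0$, some coordinates of $\mathbb Eu$ may be close to $\pm1$. Their truncation cost is then polynomial in $s$ rather than exponentially small. It is governed by the constant

$$H=\max_{h>0}\ h^2\,\mathbb E(g-h)_+^2\approx0.076 .$$

**Proposition 4.** *For each $0<\varepsilon\le\frac1{15}$ there is $s_\varepsilon>0$ such that every admissible $C$ satisfies*

$$\delta^2\le k\big(1-(2\gamma-34\varepsilon)s\big)+(4H+\varepsilon)s^4n,\qquad 0<s\le s_\varepsilon. \tag{3.6}$$

*Proof.* Throughout the proof, $s$ is small in terms of $\varepsilon$ only. Let $\mu=\mathbb Eu$, $\eta=s^{1/5}$ and $\theta_0=1-2\gamma s$. Define

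$$J=\{i\mid|\mu_i|\le1-\varepsilon\},\qquad q_i=\sum_{j\in J}\Pi_{ij}^2,\qquad q_i'=p_i-q_i .$$

Let $\zeta_j$, $j\in J$, be standard normal variables, independent of each other and of $u$. Let $\zeta_j=0$ for $j\notin J$. Put

$$y=\mu+s(u-\mu)+\eta\Pi\zeta\in C .$$

Then $y_i$ is normal with mean $\mu_i$ and variance $\sigma_i^2=s^2(1-\mu_i^2)+\eta^2q_i\le2\eta^2$. In Lemma 2, take $w=0$ and either $\phi_i=[y_i]$ or $\phi_i=\mathrm{sign}(y_i)$. This gives $\delta^2\le\sum_i\min\{e_i^a,e_i^b\}$, where

$$e_i^a=\mathbb E(|y_i|-1)_+^2+a_i\mathbb E(1-y_i^2)_+,\qquad e_i^b=\mathbb E(1-|y_i|)^2 .$$

First let $i\notin J$. Write $|\mu_i|=(1-\tau^2)/(1+\tau^2)$ with $0\le\tau\le1$. Then

$$\sqrt{1-\mu_i^2}=\frac{2\tau}{1+\tau^2},\qquad 1-|\mu_i|=\tau\sqrt{1-\mu_i^2}. \tag{3.7}$$

Without the step $\eta\Pi\zeta$, the first term of $e_i^a$ would be at most

$$4\tau^2\,\mathbb E(sg-\tau)_+^2+\mathbb E(sg-1)_+^2\le(4H+\varepsilon)s^4 .$$

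The derivative of $(|t|-1)_+^2$ is $2$-Lipschitz, so the step adds at most $\eta^2q_i$. By (2.1), $q_i\le a_i$. Furthermore, $\mathbb E(1-y_i^2)_+\le2\varepsilon+2\sigma_i\le3\varepsilon$. Consequently,

$$e_i^a\le(4H+\varepsilon)s^4+4\varepsilon a_i\le(4H+\varepsilon)s^4+\theta_0a_i-(1-5\varepsilon)a_i . \tag{3.8}$$

Next let $i\in J$. We claim that

$$\min\{e_i^a,e_i^b\}\le\varepsilon s^4+(\theta_0+34\varepsilon s)a_i+(1-5\varepsilon)q_i' . \tag{3.9}$$

The Gaussian tail bound gives $\mathbb E(|y_i|-1)_+^2\le\varepsilon s^4$. By symmetry, $\mathbb E\min\{y_i^2,1\}\ge\frac12\mathbb E\min\{\sigma_i^2g^2,1\}\ge\sigma_i^2/4$. We also have $\max\{|\mu_i|,\gamma\sigma_i\}\le\mathbb E|y_i|\le1$ and $\mathrm{Var}|y_i|\le\sigma_i^2$. Hence

$$e_i^a\le\varepsilon s^4+a_i(1-\sigma_i^2/4),\qquad e_i^b\le\big(1-\max\{|\mu_i|,\gamma\sigma_i\}\big)^2+\sigma_i^2 .$$

There are four cases.

1. If $q_i'\ge3s$, then $a_i\le\theta_0a_i+2s\le\theta_0a_i+(1-5\varepsilon)q_i'$. The bound on $e_i^a$ gives (3.9).

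2. If $q_i\ge\sqrt s$, then $\sigma_i^2/4\ge s^{9/10}/4\ge2s$. The bound on $e_i^a$ again gives (3.9).

3. Suppose that $q_i'<3s$ and $\varepsilon s<q_i<\sqrt s$. Then $\sigma_i/q_i\ge s^{-1/20}$ and $\sigma_i/s\ge\sqrt\varepsilon\,s^{-3/10}$. Thus
$$e_i^b\le1-\sigma_i\le1-p_i-2s\le\theta_0a_i.$$

4. Suppose that $q_i'<3s$ and $q_i\le\varepsilon s$. Then $a_i\ge\frac12$ and $\sigma_i^2=o(s)$. Considering $|\mu_i|\ge s$ and $|\mu_i|<s$ separately gives $\max\{|\mu_i|,\gamma\sigma_i\}\ge\gamma s\sqrt{1-s^2}$. Thus
$$e_i^b\le\theta_0+\varepsilon s\le\theta_0a_i+q_i'+2\varepsilon s\le\theta_0a_i+(1-5\varepsilon)q_i'+17\varepsilon s .$$

This proves (3.9). Finally,

$$\sum_{i\in J}q_i'=\sum_{j\notin J}q_j\le\sum_{j\notin J}a_j.$$

Summing (3.8) and (3.9) therefore gives (3.6). □

## 4. Extremal instances

In this section, we show that Propositions 3 and 4 are asymptotically sharp. The instances have two kinds of coordinates. *Rigid* coordinates are linear functions of a parameter $t$, and each contributes nearly one unit to $\delta^2$ when $t$ is small. The other coordinates form long *blocks*, of which only the averages are prescribed. A block uses one unit of codimension, but it makes large values of $t$ expensive.

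### 4.1. The construction

**Example 2.** Let $k\le n/2$, $M=\lceil r/2\rceil$, $\tau=(k/n)^{1/3}$ and $\mu=(1-\tau^2)/(1+\tau^2)$. Let $C$ consist of the vectors that, for some $t\in\mathbb R$, have $k-1$ coordinates equal to $t$ and two blocks of length $M$ with averages $\mu\pm t\sqrt{1-\mu^2}$.

Its codimension is $k$ and its dimension is $2M-1\le r$. Taking $t=g$ and constant blocks shows that it is admissible. By (3.7) and the convexity of $(|x|-1)_+^2$,

$$\delta^2\ge\inf_{t\ge0}\big\{k-1-2kt+M\tau^2(t-\tau)_+^2\big\}=k-1-2k\tau-\frac{k^2}{M\tau^2}.$$

Since $M\ge n/4$, we obtain

$$k-\Delta(n,k)\le1+6k^{4/3}n^{-1/3}. \tag{4.1}$$

For $k>n/2$, inequality (4.1) is trivial.

Sharp constants require a parameter of higher dimension. Let $v_1,\dots,v_N\in\mathbb R^\ell$ be unit vectors. For a unit vector $\omega$, let $Z_\omega$ be the random variable $\sqrt\ell\,v_j^T\omega$, with $j$ uniform in $\{1,\dots,N\}$.

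**Lemma 4.** *If $k\ge2N$, $r\ge N$ and $0\le\mu<1$, then*

$$\Delta(n,k)\ge\inf_{\omega,\ s\ge0}\Big\{(k-2N)\,\mathbb E(1-s|Z_\omega|)^2+(r-N)\,\mathbb E\big(|\mu+s\sqrt{1-\mu^2}\,Z_\omega|-1\big)_+^2\Big\}.$$

*For $\mu=0$, the same bound holds for $\Delta_0(n,k)$.*

*Proof.* Let $K=\lfloor k/N\rfloor-1$ and $M=\lfloor r/N\rfloor$. For each $j$, take $K$ coordinates equal to $v_j^Tt$ and a block of length $M$ with average $\mu+\sqrt{1-\mu^2}\,v_j^Tt$. Let $C$ be the set of all such vectors, as $t$ ranges over $\mathbb R^\ell$.

The dimension of $C$ lies between $N(M-1)$ and $NM\le r$. Hence its codimension is at most $N(K+1)\le k$. A standard Gaussian $t$ and constant blocks show that $C$ is admissible. It is linear if $\mu=0$.

The squared distance from $y\in C$ to the binary vectors is $\sum_i(1-|y_i|)^2$. By convexity, a block with average $x$ contributes at least $M(|x|-1)_+^2$. Writing $t=s\sqrt\ell\,\omega$ completes the proof. □

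**Lemma 5.** *For every $\varepsilon>0$ there are $\ell$, $N$ and $v_1,\dots,v_N$ such that each $Z_\omega$ can be coupled with $g$ so that $\mathbb E(Z_\omega-g)^2\le\varepsilon^2$.*

*Proof.* Partition the unit sphere of $\mathbb R^\ell$ into $N$ sets of equal measure and diameter at most $1/\ell$. Choose $v_j$ in the $j$th set. Let $G$ be standard Gaussian in $\mathbb R^\ell$, and let $j$ index the set containing $G/\|G\|$.

We have $\mathbb E(\sqrt\ell-\|G\|)^2\le\mathbb E(\ell-\|G\|^2)^2/\ell=2$. By rotational invariance, the $L^2$ distance between $\sqrt\ell\,v_j^T\omega$ and $G^T\omega$ is therefore at most $(1+\sqrt2)/\sqrt\ell$. Take $\ell$ large. □

For $0<\kappa\le1$, define

$$\Lambda(\kappa)=\min_{s\ge0}\{\kappa\,\theta(s)+(1-\kappa)\,\alpha(s)\}.$$

In particular, $\Lambda(1)=1-2/\pi$.

**Proposition 5.** *If $r\to\infty$ and $k/n\to\kappa\in(0,1]$, then $\liminf\Delta_0(n,k)/n\ge\Lambda(\kappa)$.*

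*Proof.* Fix $\varepsilon<\frac12$ and use Lemmas 4 and 5 with $\mu=0$. Put $\kappa_1=(k-2N)/n$ and $\kappa_2=(r-N)/n$. By the triangle inequality in $L^2$, the square root of the expression in Lemma 4, divided by $\sqrt n$, is at least

$$\sqrt{\kappa_1\theta(s)+\kappa_2\alpha(s)}-\varepsilon s.$$

Since $\sqrt{\theta(s)}\ge\sqrt{\alpha(s)}\ge s-1$, this exceeds $1$ for $s\ge5$ and large $n$. On $[0,5]$ it converges uniformly to a function that is at least $\sqrt{\Lambda(\kappa)}-5\varepsilon$. Now let $\varepsilon\to0$. □

### 4.2. The case $c=0$

**Theorem 1.** *Let $1\le k<n$ and $m=\min\{k,n/k\}$.*

(i) *For all such $n$ and $k$, we have $k-\Delta_0(n,k)\asymp k/\sqrt{\ln(2m)}$.*

(ii) *As $m\to\infty$, we have $k-\Delta_0(n,k)=(2+o(1))\,k/\sqrt{\pi\ln m}$.*

(iii) *There is an absolute constant $\kappa_0>0$ such that $\Delta_0(n,k)/n\to\Lambda(\kappa)$ whenever $n\to\infty$ and $k/n\to\kappa\in(0,\kappa_0]$.*

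*Proof.* Take $s=\min\{s_0,(2\ln(2m))^{-1/2}\}$. Use (3.3) if $m=n/k$, and (3.4) if $m=k$. By (3.1), the last term in either case is at most $4kms^3e^{-1/(2s^2)}\le ks^2$. Hence

$$k-\Delta_0(n,k)\ge k(2\gamma s-2s^2).$$

This gives the lower estimates in (i) and (ii).

For the upper estimate in (ii), fix $0<\varepsilon<\frac14$ and let $m$ be large. Put

$$\ell=\lceil\ln^2m\rceil,\qquad N=\lceil m^{1-\varepsilon}\rceil,\qquad b=\sqrt{2(1-3\varepsilon)\ln m}.$$

Choose $v_1,\dots,v_N$ independently and uniformly on the unit sphere. For fixed $\omega$, the variable $\sqrt\ell\,v_j^T\omega$ has density $((2\pi)^{-1/2}+o(1))(1-x^2/\ell)^{(\ell-3)/2}$ on $[-\sqrt\ell,\sqrt\ell]$. Its mean absolute value tends to $\gamma$. Since $b^2=o(\ell)$, it exceeds $b+1$ with probability at least $m^{-1+2\varepsilon}$.

The probability that none of the $N$ values exceeds $b+1$ is thus at most $\exp(-m^\varepsilon)$. By Hoeffding's inequality, the average of their absolute values exceeds its expectation by $\varepsilon/2$ with probability at most $\exp(-N\varepsilon^2/(2\ell))$.

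Take a union bound over a $(1/\ell)$-net of the sphere with at most $(3\ell)^\ell$ points. Moving $\omega$ by $1/\ell$ changes each value by at most $\ell^{-1/2}$. We can therefore fix the $v_j$ so that, for every $\omega$,

$$\max_j\sqrt\ell\,v_j^T\omega\ge b,\qquad \mathbb E|Z_\omega|\le\gamma+\varepsilon .$$

Let $M=(r-N)/N$. Then $M\ge km^\varepsilon/4$ and $N\le2km^{-\varepsilon}$. Lemma 4 with $\mu=0$ gives

$$\begin{aligned}
k-\Delta_0(n,k)&\le2N+\sup_{s\ge0}\{2k(\gamma+\varepsilon)s-M(bs-1)_+^2\}\\
&=2N+\frac{2k(\gamma+\varepsilon)}b+\frac{k^2(\gamma+\varepsilon)^2}{Mb^2}
=\big(2\gamma+2\varepsilon+o(1)\big)\frac kb .
\end{aligned}$$

Letting $\varepsilon\to0$ proves (ii). The upper estimate in (i) follows for large $m$, and for bounded $m$ it follows from $\Delta_0\ge0$.

For (iii), take $\kappa_0=\alpha(s_0)$. A minimizer $s$ in the definition of $\Lambda(\kappa)$ is positive and satisfies $\alpha(s)\le\Lambda(\kappa)\le\kappa$. Hence $s\le s_0$. Now (3.3) and Proposition 5 give the limit. □

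### 4.3. The general case

**Theorem 2.** *Let $1\le k<n$.*

(i) *For all such $n$ and $k$, we have $k-\Delta(n,k)\asymp1+k^{4/3}n^{-1/3}$.*

(ii) *If $k/n\to0$ and $k^4/n\to\infty$, then*

$$k-\Delta(n,k)=(\rho+o(1))\,k^{4/3}n^{-1/3},\qquad \rho=\tfrac34(2/\pi)^{2/3}H^{-1/3}\approx1.31 .$$

(iii) *If $r\to\infty$ and $r/n\to0$, then $\Delta(n,k)=(1-2/\pi+o(1))n$.*

*Proof.* Put $\kappa=k/n$. In (3.6), take $\varepsilon=1/100$ and let $s$ be a sufficiently small absolute multiple of $\kappa^{1/3}$. This shows that $k-\Delta$ is at least an absolute multiple of $k\kappa^{1/3}$. Together with Proposition 1 and (4.1), this proves (i). Part (iii) follows from Propositions 2 and 5.

For (ii), let $s_*=(\gamma/(8H))^{1/3}$, so that $2\gamma s_*-4Hs_*^4=\rho$. Taking $s=s_*\kappa^{1/3}$ in (3.6), and then letting $\varepsilon\to0$, gives $k-\Delta\ge(\rho-o(1))k\kappa^{1/3}$.

For the converse, let $h_*$ attain the maximum defining $H$. Put $b=h_*s_*$, $\tau=b\kappa^{1/3}$ and $\mu=(1-\tau^2)/(1+\tau^2)$. Fix $\varepsilon<\frac12$ and take the vectors of Lemma 5. In Lemma 4, replace $s$ by $s\kappa^{1/3}$, and use (3.7) and $(1-x)^2\ge1-2x$. This gives

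$$k-\Delta(n,k)\le2N+k\kappa^{1/3}\sup_{\omega,\ s\ge0}\Big\{2s\,\mathbb E|Z_\omega|-(4-o(1))\,b^2\,\mathbb E(sZ_\omega-b)_+^2\Big\},$$

where $o(1)$ does not depend on $\omega$ or $s$. Here $2N=o(k\kappa^{1/3})$, because $k^4/n\to\infty$.

The $L^2$ norm of $(sZ_\omega-b)_+$ is at least $(2^{-1/2}-\varepsilon)s-b$. So the supremum can be restricted to a bounded interval of $s$, independent of $\varepsilon$. As $n\to\infty$ and then $\varepsilon\to0$, it therefore tends to

$$\sup_{s\ge0}\{2\gamma s-\psi(s)\},\qquad \psi(s)=4b^2\,\mathbb E(sg-b)_+^2 .$$

The function $\psi$ is convex and differentiable. By the definition of $H$, $\psi(s)\le4Hs^4$, with equality at $s_*$. Hence $\psi'(s_*)=16Hs_*^3=2\gamma$. The supremum is attained at $s_*$ and equals $\rho$. □

## 5. Arbitrary subspaces and other distance bounds

The bounds of [4] use subspaces other than $C$. In this section, we drop admissibility. For a linear subspace $V$, let $\delta(V)$ be its distance from $\{-1,1\}^n$, and let $A_V$ be the orthogonal projection onto $V^\perp$. Let $\mathcal E_n=\{X\succeq0\mid X_{ii}=1,\ i=1,\dots,n\}$.

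**Theorem 3.** *Let $n\ge2$ and let $V\subseteq\mathbb R^n$ be a linear subspace of codimension $k$. Then*

$$k-A_V\bullet X\le500\sqrt{\ln n}\,\big(k-\delta(V)^2\big)\qquad\text{for all }X\in\mathcal E_n .$$

*The order $\sqrt{\ln n}$ is best possible.*

*Proof.* By multilinearity,

$$G:=k-\delta(V)^2=\max_{\phi\in[-1,1]^n}\sum_{i\ne j}\Pi_{ij}\phi_i\phi_j . \tag{5.1}$$

In particular, $|\Pi_{ij}|\le G/2$ for $i\ne j$. Lemma 2 and Lemma 3(i), with $y=0$, give $G\ge\sum_ia_ip_i/50$.

Let $T=\{i\mid p_i\le\frac12\}$ and let $S$ be its complement. Obtain $B$ from $\Pi$ by subtracting $1$ from the diagonal entries indexed by $S$. Then

$$B_{TT}\succeq0,\qquad B_{SS}\preceq0,\qquad \sum_i|B_{ii}|\le2\sum_ia_ip_i\le100G .$$

Let $u$ be centered Gaussian with covariance $X$, and let $s=(8\ln n)^{-1/2}$. Put $\phi_i=\mathrm{sign}(u_i)$ on $T$ and $\phi_i=su_i$ on $S$. By (3.1), truncating $\phi$ to the cube changes each $\mathbb E\phi_i\phi_j$ by at most $2\sqrt{\alpha(s)}\le2n^{-2}$. Hence (5.1) gives

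$$\mathbb E\,\phi^TB\phi\le102G.$$

The $TS$ and $SS$ blocks of $\mathbb E\phi\phi^T$ are $s\gamma X_{TS}$ and $s^2X_{SS}$. Its $TT$ block has entries $\gamma^2\arcsin X_{ij}$, and so dominates $\gamma^2X_{TT}$ by the Schur product theorem, as in [13]. Since $s\le\gamma$, the signs of $B_{TT}$ and $B_{SS}$ give

$$\mathbb E\,\phi^TB\phi\ge s\gamma\,B\bullet X\ge s\gamma\,(k-A_V\bullet X-100G).$$

Thus $k-A_V\bullet X\le(100+102\sqrt{4\pi\ln n})G\le500\sqrt{\ln n}\,G$.

If $V$ is admissible, some $X\in\mathcal E_n$ has $A_V\bullet X=0$. Theorem 1 with $k=\lfloor\sqrt n\rfloor$ therefore proves the last assertion. □

For $c=0$, we can impose all distance inequalities at once:

$$\bar\nu=\min\{Q\bullet X\mid X\in\mathcal E_n,\ A_V\bullet X\ge\delta(V)^2\text{ for every linear subspace }V\}.$$

Subspaces of codimension one give the gap inequalities of Laurent and Poljak [9]. The bound $\bar\nu$ also dominates the bounds of [4, 10, 15] for $c=0$. Indeed, for every $\lambda$,

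$$Q+\mathrm{diag}(\lambda)=\xi_1I+\sum_{j=1}^{n-1}(\xi_{j+1}-\xi_j)A_{V_j},$$

where $\xi_1\le\dots\le\xi_n$ are the eigenvalues of this matrix and $V_j$ is spanned by its first $j$ eigenvectors.

**Corollary 1.** *There is an absolute constant $b>0$ such that, for all large $n$, some instance with $c=0$ satisfies*

$$\mathrm{tr}\,Q-\bar\nu\ge b\sqrt{\ln n}\,\big(\mathrm{tr}\,Q-v(P)\big)>0 .$$

*Proof.* By [1], there is an instance for which (1.2) is at least an absolute multiple of $\ln n$. Let $X$ solve its SDP relaxation. By Theorem 3, the matrix $X'=I+(X-I)/(500\sqrt{\ln n})\in\mathcal E_n$ satisfies every distance inequality. Hence

$$\mathrm{tr}\,Q-\bar\nu\ge\mathrm{tr}\,Q-Q\bullet X'=\frac{\mathrm{tr}\,Q-v(D)}{500\sqrt{\ln n}}. \qquad\square$$

## 6. Conclusion and discussions

For all $1\le k<n$, we have determined the order of the amount by which $\delta^2$ must fall short of $k=\mathrm{rank}(Q^*)$, both with and without a linear term. We have also found the sharp constants in the ranges stated in Theorems 1 and 2. By (1.1), the same results describe the largest duality gap permitted by the rank and norm of $Q^*$.

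Several finer questions remain open.

- The constant $\kappa_0$ supplied by our proof is extremely small. Proposition 5 holds for every $\kappa$, but we have not proved that $\Lambda(\kappa)$ is the limit for $\kappa_0<\kappa<1$. This would follow from (3.3) for all $s\le\sqrt{2/\pi}$.
- For fixed $k\ge2$, Proposition 1 and (4.1) place $\sup_n\Delta(n,k)$ in $[k-1,k-\frac12]$, but do not determine it.
- Corollary 1 places the worst-case ratio of $\bar\nu$ between the orders $\sqrt{\ln n}$ and $\ln n$. We have not determined its exact order.
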